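# Coherent Policies over Many Steps: The Exact Margin and the Cost of Learning It

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a policy gain by blending actions, and how many samples does it need to collect that gain? Ho recently answered the first question for a single decision with a quadratic reward, and left the multi-step case open. We settle that case and then answer the second question.

We give necessary and sufficient conditions for a coherent policy to beat a classical policy with the same action probabilities. We also give the exact margin over the best classical policy. The largest possible margin has a closed form in the horizon $H$ and the strength of the coupling between actions.

Now suppose the environment has $S$ states and $k$ base actions and is accessed through a simulator. For $\varepsilon\lesssim H/\sqrt k$, earning the margin up to an error $\varepsilon$ takes $\tilde\Theta(Sk^2H^3/\varepsilon^2)$ samples. No rank or eigengap condition is needed. A learner that fixes its queries in advance takes $\tilde\Theta(Sk^3H^4/\varepsilon^2)$ samples. So adaptive queries save a factor $kH$, whereas in classical reinforcement learning they save at most logarithmic factors.

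## 1 Introduction

In classical reinforcement learning (RL), an agent picks one of $k$ actions. In the blended-action model of Ho [1], it picks a unit vector $\mathbf x\in\mathbb R^k$ and earns $\mathbf x^\top O\mathbf x$ on average. A policy is summarized by the density matrix $\rho=\mathbb E[\mathbf x\mathbf x^\top]$. Classical policies are the diagonal ones, and the off-diagonal entries are called coherences.

For one step, Ho proves two results. If $O$ is not diagonal, every classical policy with full support is beaten by a coherent policy with the same action probabilities. The margin over the best classical policy is $\lambda_{\max}(O)-\max_iO_{ii}$. Ho also defines a multi-step model, with transition probabilities that are quadratic in $\mathbf x$, and poses the extension of both results as an open problem [1, Section 5.2].

The literal extension is false. A non-diagonal reward can be worth nothing, and diagonal rewards can come with a positive margin (Appendix B). We give the correct extension and go beyond it in two directions.

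- **Dominance and the margin have exact multi-step forms.** Theorems 3.1 and 3.2 compute the advantage of coherence and say exactly when it is positive. At $H=1$ they reduce to Ho's results. We also treat a stricter comparison, in which both policies must visit every state equally often.
- **The largest possible margin has a closed form.** It is a sum of distances between binomial distributions (Theorem 3.3). A weak coupling of relative strength $c$ allows a margin of order $cH^{3/2}$, and no more.
- **Learning the margin costs one extra factor of $k$.** This is the price relative to learning the best classical policy (Theorem 4.1). Estimating the matrices from queries chosen in advance costs a further factor $kH$ (Theorem 4.2). Both statements have matching lower bounds.

The proofs are deferred to Appendix A.

## 2 Background: blended actions over many steps

Fix $k\ge2$. Matrices are real symmetric, and $\|\cdot\|$ is the operator norm. Let $\mathcal D_k$ be the set of positive semidefinite $k\times k$ matrices of trace one. Write $\Delta(A)$ for the diagonal part of $A$.

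**Definition 2.1 (Multi-step blended-action environment [1]).** The states form finite layers $\mathcal S_1,\dots,\mathcal S_H$, followed by one terminal state. The first state has distribution $\mu$ on $\mathcal S_1$. At state $s$, the agent chooses a unit vector $\mathbf x$ and receives a reward with mean $\mathbf x^\top O_s\mathbf x$. It moves to a state $s'$ of the next layer with probability $\mathbf x^\top M_{s'}(s)\mathbf x$, where $M_{s'}(s)\succeq0$ and $\sum_{s'}M_{s'}(s)=I$.

The number $S$ counts the non-terminal states of all layers together. Sums over $s$ range over these states.

A policy is a family $\rho=(\rho_s)$ of matrices in $\mathcal D_k$. It is played by drawing an eigenvector of $\rho_s$ with probability equal to its eigenvalue. Its action probabilities are the diagonal entries of $\rho_s$. Write $J(\rho)$ for its expected return, $V^\rho$ for its value function, and $d^\rho(s)$ for its probability of visiting $s$. A classical policy $p=(p_s)$ consists of diagonal matrices.

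A *potential* is a real function $\phi$ on the states that vanishes at the terminal state. Set
$$Q_s[\phi]=O_s+\sum_{s'}\phi(s')M_{s'}(s),\qquad \mu(\phi)=\sum_{s\in\mathcal S_1}\mu(s)\phi(s).$$
The increments of $\phi$ along a trajectory telescope. This gives the standard identity [2, 3]
$$J(\rho)=\mu(\phi)+\sum_s d^\rho(s)\bigl(\operatorname{Tr}(\rho_sQ_s[\phi])-\phi(s)\bigr).\tag{1}$$

Let $\mathcal D_k(p_s)=\{\tau\in\mathcal D_k:\Delta(\tau)=p_s\}$. Backward recursion defines three potentials:
$$V^\star(s)=\lambda_{\max}(Q_s[V^\star]),\qquad V^{\rm cl}(s)=\max_iQ_s[V^{\rm cl}]_{ii},\qquad V^{p,\star}(s)=\max_{\tau\in\mathcal D_k(p_s)}\operatorname{Tr}(\tau Q_s[V^{p,\star}]).$$
By (1), the best return is $J^\star=\mu(V^\star)$, and the best classical return is $J^{\rm cl}=\mu(V^{\rm cl})$. The best return with the action probabilities of $p$ is $\mu(V^{p,\star})$.

The *margin* of the environment is $\mathrm{Mar}=J^\star-J^{\rm cl}$. We also use the one-step quantities
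$$\operatorname{gain}_{p_s}(A)=\max_{\tau\in\mathcal D_k(p_s)}\operatorname{Tr}\bigl((\tau-p_s)A\bigr),\qquad \operatorname{margin}(A)=\lambda_{\max}(A)-\max_iA_{ii}.$$

## 3 Beyond one step: when coherences pay and by how much

The proofs for this section are in Appendix A.1.

### 3.1 Dominance at fixed action probabilities

Coherences can now help in two ways. They can raise the current reward, or they can steer the agent toward better states. Part (a) below allows both. Part (b) forbids steering.

**Theorem 3.1 (Multi-step coherent dominance).** *Delete the states that no policy reaches. Let $p$ be a classical policy whose action probabilities are all positive.*

*(a) Among policies with $\Delta(\rho_s)=p_s$ for every $s$,*
$$\max_\rho J(\rho)-J(p)=\sum_sd^p(s)\operatorname{gain}_{p_s}\bigl(Q_s[V^{p,\star}]\bigr).$$
*This is positive if and only if some $Q_s[V^p]$ is non-diagonal.*

*(b) Among those that also satisfy $d^\rho=d^p$,*
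$$\max_\rho J(\rho)-J(p)=\inf_\phi\sum_sd^p(s)\operatorname{gain}_{p_s}\bigl(Q_s[\phi]\bigr).$$
*This is positive if and only if no potential $\phi$ makes every $Q_s[\phi]$ diagonal.*

The test in (a) uses only the value function of the classical policy. The test in (b) is a linear system that does not involve $p$. So either every classical policy with full support can be beaten at its own state–action frequencies, or none can. The second case occurs exactly when the rewards are diagonal up to potential-based shaping [3].

### 3.2 The margin over the best classical policy

**Theorem 3.2 (Multi-step margin).** *Write $Q_s^\star=Q_s[V^\star]$, and let $\pi$ range over deterministic classical policies. Then*
$$\mathrm{Mar}=\min_\pi\sum_sd^\pi(s)\bigl(\lambda_{\max}(Q^\star_s)-(Q^\star_s)_{\pi(s)\pi(s)}\bigr).$$
*The margin is zero exactly when some $\pi$ plays a top eigenvector of $Q_s^\star$ at every state that it visits. If $p^\star$ is a best classical policy and $\rho^\star$ is a best policy, then*
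$$\sum_sd^{p^\star}(s)\operatorname{margin}(Q^\star_s)\le\mathrm{Mar}\le\sum_sd^{\rho^\star}(s)\operatorname{margin}\bigl(Q_s[V^{\rm cl}]\bigr).$$

We next ask how large the margin can be. Suppose $0\preceq O_s\preceq I$, and let $0\le a<1<b$. Call the environment *$(a,b)$-coupled* if
$$a\,\Delta(M)\preceq M\preceq b\,\Delta(M)$$
whenever $M$ is one of $O_s$, $I-O_s$ or $M_{s'}(s)$. In words, blending multiplies each probability by a factor in $[a,b]$. Below, TV denotes total variation distance.

**Theorem 3.3 (Largest possible margin).** *Let $q=(1-a)/(b-a)$. Every $(a,b)$-coupled environment satisfies*
$$\mathrm{Mar}\le\sum_{h=1}^H\mathrm{TV}\bigl(\mathrm{Bin}(h,q),\mathrm{Bin}(h,bq)\bigr).$$
*If $1/k\le q\le1-1/k$, some $(a,b)$-coupled environment attains equality. Otherwise, $[a,b]$ can be shrunk until $q$ lies in this range, without changing the class of environments.*

Two cases are useful. Every $M\succeq0$ satisfies $M\preceq k\Delta(M)$, by Cauchy–Schwarz. So the choice $(a,b)=(0,k)$ imposes no restriction, and the largest margin overall is
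$$H-\frac{1-k^{-H}}{k-1}.$$
For $(a,b)=(1-c,1+c)$, the $h$-th term has order $\min\{1,c\sqrt h\}$. The largest margin then has order $\min\{H,cH^{3/2}\}$. So a coupling of strength $H^{-1/2}$ can already be worth a constant fraction of the maximum return.

## 4 Learning the margin: the price of coherence

Now let the matrices be unknown, and let the rewards lie in $[0,1]$. The learner knows $k$, the layers and $\mu$. A query $(s,\mathbf x)$ returns a fresh sample of the reward and the next state. The learner *succeeds* if it outputs a policy $\hat\rho$ with
$$J(\hat\rho)\ge J^{\rm cl}+\mathrm{Mar}-\varepsilon.$$

Let $N_{\rm ad}$ be the smallest query budget that gives success probability $9/10$ in every environment with at most $S$ states. Define $N_{\rm non}$ in the same way for learners that choose all queries before seeing any answer. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(SkH/(\varepsilon\delta))$, where $\delta$ is the failure probability. The proofs are in Appendices A.2 and A.3.

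### 4.1 Adaptive queries

**Theorem 4.1 (Sample complexity of the margin).** *Let $0<\varepsilon\le H$ and $\kappa=\min\{H,\max\{1,\varepsilon\sqrt k/H\}\}$.*

*(a) A polynomial-time learner succeeds with probability $1-\delta$ after $\tilde O(\kappa Sk^2H^3/\varepsilon^2)$ queries. It also estimates $J^\star$ within $\varepsilon$.*

*(b) If $H\ge2$, $S\ge3H$ and $\varepsilon\le H/320$, then $N_{\rm ad}=\Omega(Sk^2H^3/\varepsilon^2)$.*

*If the conditions of (b) hold and $\varepsilon\le H/\sqrt k$, it follows that*
$$N_{\rm ad}=\tilde\Theta\bigl(Sk^2H^3/\varepsilon^2\bigr).$$

With states counted as here, the classical rate is $\tilde\Theta(SkH^3/\varepsilon^2)$ [6, 7]. The extra factor $k$ is due to the coherences alone. In our hard instances, all diagonal entries are known. The margin is also known, and it lies between $5\varepsilon$ and $40\varepsilon$.

The learner works backward through the layers. At each state it first estimates, within a factor of two, a matrix that bounds the noise of every action. It then changes coordinates to even out this noise. In the new coordinates it searches for a top eigenvector, without estimating the action-value matrix itself.

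### 4.2 Queries fixed in advance

In classical RL, uniform sampling followed by planning is optimal up to logarithmic factors [7]. With blended actions, no fixed design is.

**Theorem 4.2 (Cost of a fixed design).** *If $k\ge6$, $H\ge2$, $S\ge3H$ and $0<\varepsilon\le H/320$, then*
$$N_{\rm non}=\tilde\Theta\bigl(Sk^3H^4/\varepsilon^2\bigr).$$

The two lost factors have different causes. A fixed design cannot move toward the top eigenvector, which costs a factor $k$. It also cannot avoid the noisy directions, which costs a factor $H$.

## 5 Related work

The model and the one-step results are due to Ho [1]. Dynamic and semidefinite programming have also been developed for quantum Markov decision processes [5], where the state itself is a density matrix. Theorems 3.1 and 3.2 rest on the standard identity (1) and on minimax duality. The reduction to binomial distributions in Theorem 3.3 follows the idea of the optimal composition theorem in differential privacy [4].

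The closest learning result is by Huang et al. [9]. They use a noisy power method to reach a quadratic dependence on the dimension for quadratic bandits. They also apply it, with a simulator, to RL with low-rank quadratic action values. Their bounds either depend on the rank or the spectrum, or have a worse dependence on the accuracy. Their RL setting allows more general state spaces than ours.

Two other approaches give higher powers of $k$. The minimax rate for general linear models is quadratic in the feature dimension [8], which means $k^4$ for the features $\mathbf x\mathbf x^\top$. Adversarial bandit PCA has regret $\tilde\Theta(k^{3/2}\sqrt T)$ at full rank [10, 11], which corresponds to $k^3/\varepsilon^2$ samples for one step. We know of no earlier matching bounds for the multi-step model.

Our learner combines known ideas. The eigenvector search is Oja's iteration [12] with a one-point gradient estimate [14]. Allen-Zhu and Li [13] gave a gap-free analysis for streaming data, and [15] studies a version with compressed measurements. Variance weighting and total-variance arguments come from [6, 8]. Learning small eigenvalues scale by scale appears in adaptive quantum tomography [16], and the repeated halving of a ridge term appears in spectral sparsification [17].

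## 6 Limitations

Three restrictions remain. First, our bounds on $N_{\rm ad}$ differ by a factor $\kappa\le\min\{H,\sqrt k\}$ when $\varepsilon>H/\sqrt k$. We have not determined the rate in that range. Second, the learner needs a simulator, and it does not enforce prescribed action probabilities. Third, rewards and transitions must be exactly quadratic, and signed vectors must be allowed. We make no claim that a given application has this form.

## 7 Conclusion

Coherent dominance and the margin formula extend to every finite horizon once rewards are replaced by the right action-value matrices. The largest margin is explicit, and under weak coupling it grows faster than linearly in the horizon. Collecting it takes $k$ times as many samples as classical RL, provided that the queries adapt to the answers.

## Overview of the Appendix

Appendix A.1 proves the results of Section 3. Appendix A.2 describes and analyzes the two learners. Appendix A.3 proves the lower bounds. Appendix B gives two small examples.

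## A Deferred proofs

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** Since $p_s\succ0$, we have $\operatorname{Tr}(p_sM)>0$ for every nonzero $M\succeq0$. So $d^p(s)>0$ at every reachable state.

If $A$ is diagonal, then $\operatorname{gain}_{p_s}(A)=0$. Otherwise let $C=A-\Delta(A)$. The matrix $p_s+\lambda_{\min}(p_s)C/\|C\|_F$ lies in $\mathcal D_k(p_s)$. Hence
$$\operatorname{gain}_{p_s}(A)\ge\lambda_{\min}(p_s)\,\|A-\Delta(A)\|_F.\tag{2}$$

*Part (a).* The formula is (1) for the policy $p$ and the potential $V^{p,\star}$. By (2), the sum vanishes exactly when every $Q_s[V^{p,\star}]$ is diagonal. In that case $V^{p,\star}$ solves the recursion $V(s)=\operatorname{Tr}(p_sQ_s[V])$. So it equals $V^p$, and every $Q_s[V^p]$ is diagonal. Conversely, suppose every $Q_s[V^p]$ is diagonal. Then $V^p$ solves the recursion for $V^{p,\star}$, and the sum vanishes.

*Part (b).* For $\rho\in\prod_s\mathcal D_k(p_s)$, define
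$$F(\rho,\phi)=\sum_sd^p(s)\operatorname{Tr}\bigl((\rho_s-p_s)Q_s[\phi]\bigr).$$
For $s'\in\mathcal S_{h+1}$ with $1\le h<H$, the coefficient of $\phi(s')$ is
$$\sum_{s\in\mathcal S_h}d^p(s)\operatorname{Tr}\bigl(\rho_sM_{s'}(s)\bigr)-d^p(s').$$
By induction on the layers, all these coefficients vanish exactly when $d^\rho=d^p$. In that case $F(\rho,\phi)=J(\rho)-J(p)$ for every $\phi$. Otherwise $\inf_\phi F(\rho,\phi)=-\infty$.

So the left side of (b) is $\max_\rho\inf_\phi F$. The function $F$ is affine in each argument, and $\rho$ ranges over a compact convex set. Sion's minimax theorem [18] therefore lets us exchange the two operations. This gives the formula.

As $\phi$ varies, the tuple of off-diagonal parts of the matrices $Q_s[\phi]$ ranges over a finite-dimensional affine space. If this space contains zero, the infimum is zero. If not, it has positive distance from zero, and (2) makes the infimum positive. ∎

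**Proof of Theorem 3.2.** Some deterministic classical policy attains $J^{\rm cl}$. Applying (1) with $\phi=V^\star$ to each $\pi$ gives the formula. Every term is nonnegative. A diagonal entry equals $\lambda_{\max}$ exactly when its basis vector is a top eigenvector. This gives the criterion.

For the lower bound, apply (1) to $p^\star$ and $V^\star$, and use $\operatorname{Tr}(p^\star_sA)\le\max_iA_{ii}$. For the upper bound, apply (1) to $\rho^\star$ and $V^{\rm cl}$, and use $\operatorname{Tr}(\rho^\star_sA)\le\lambda_{\max}(A)$. ∎

**Proof of Theorem 3.3.** Note that $qb+(1-q)a=1$. We use the convention $0^0=1$.

*Upper bound.* Fix a policy $\rho$ and set $p_s=\Delta(\rho_s)$. Then $\operatorname{Tr}(\rho_s\Delta(M))=\operatorname{Tr}(p_sM)$. So each matrix $M$ in the coupling condition satisfies
$$a\operatorname{Tr}(p_sM)\le\operatorname{Tr}(\rho_sM)\le b\operatorname{Tr}(p_sM).$$

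Fix $h$. Run $h-1$ transitions, and then toss a coin whose probability of heads is the mean reward at the current state. The overall probability of heads is the expected reward at step $h$. The likelihood ratio of this experiment under $\rho$ against $p$ is a product $\Lambda_1\cdots\Lambda_h$. Under $p$, each factor lies in $[a,b]$ and has conditional mean one. The difference in expected reward at step $h$ is at most $\mathbb E_p(\Lambda_1\cdots\Lambda_h-1)_+$.

Define convex functions $f_h(z)=(z-1)_+$ and $f_{j-1}(z)=qf_j(bz)+(1-q)f_j(az)$. A convex function lies below its chords, so
$$\mathbb E_pf_j(\Lambda_1\cdots\Lambda_j)\le\mathbb E_pf_{j-1}(\Lambda_1\cdots\Lambda_{j-1}).$$
The difference at step $h$ is therefore at most
$$f_0(1)=\sum_j\binom hjq^j(1-q)^{h-j}(b^ja^{h-j}-1)_+=\mathrm{TV}\bigl(\mathrm{Bin}(h,q),\mathrm{Bin}(h,bq)\bigr).$$
Sum over $h$ and take $\rho$ optimal.

*Equality.* Let $\mathbf 1$ be the all-ones vector, and set
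$$M_1=q\Bigl(I+\frac{b-1}{k-1}(\mathbf 1\mathbf 1^\top-I)\Bigr),\qquad M_0=I-M_1.$$
Their diagonal parts are $qI$ and $(1-q)I$. The eigenvalues of $M_1/q$ are $b$ and $1-\frac{b-1}{k-1}$. Those of $M_0/(1-q)$ are $a$ and $1+\frac{1-a}{k-1}$. All four lie in $[a,b]$ when $1/k\le q\le1-1/k$.

Let each step be a trial with success matrix $M_1$ and failure matrix $M_0$. The state $(h,j)$ records $j$ successes before step $h$, and the last layer leads to the terminal state. Put $T_h=\{j:b^ja^{h-j}>1\}$ and
$$O_{(h,j)}=1\{j+1\in T_h\}M_1+1\{j\in T_h\}M_0.$$
This environment is $(a,b)$-coupled. The expected reward at step $h$ is the probability that the number of successes in $h$ trials lies in $T_h$. That number has law $\mathrm{Bin}(h,q)$ under every classical policy. It has law $\mathrm{Bin}(h,bq)$ if the agent always plays $\mathbf 1/\sqrt k$. So the bound is attained.

*Shrinking the interval.* On the support of $\Delta(M)$, the matrix $\Delta(M)^{-1/2}M\Delta(M)^{-1/2}-I$ has trace zero and eigenvalues in $[a-1,b-1]$. Its eigenvalues therefore also lie in $[-(k-1)(b-1),(k-1)(1-a)]$. If $q<1/k$, lower $b$ to $1+(k-1)(1-a)$, which makes $q=1/k$. If $q>1-1/k$, raise $a$ to $1-(k-1)(b-1)$, which makes $q=1-1/k$. ∎

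### A.2 Upper bounds for Section 4

A *$\sigma$-oracle* for a matrix $A$ takes a unit vector $\mathbf y$ and returns a fresh sample $Z$ with $\mathbb EZ=\mathbf y^\top A\mathbf y$ and $\mathbb EZ^2\le\sigma^2$.

**Lemma A.1 (Eigenvector search).** *Let $0<\gamma\le\sigma$. With $O\bigl(k^2\sigma^2\gamma^{-2}\log^2(k+1)\log^2(2/\delta)\bigr)$ oracle calls, one can find $\tau\in\mathcal D_k$ and a number $\hat\lambda$ such that, with probability $1-\delta$,*
$$\lambda_{\max}(A)-\gamma\le\hat\lambda\le\operatorname{Tr}(\tau A).$$

**Proof.** *One run.* Fix a length $T$ and a step size $\alpha=1/(100k\sigma\sqrt T)$. Draw $\mathbf w_0$ uniformly from the unit sphere. At step $t$, draw a uniform unit vector $\mathbf u_t\perp\mathbf w_t$. Query $(\mathbf w_t+\mathbf u_t)/\sqrt2$, receive $Z_t$, and set
$$\mathbf g_t=(k-1)Z_t\mathbf u_t,\qquad \mathbf w_{t+1}=\frac{\mathbf w_t+\alpha\mathbf g_t}{\sqrt{1+\alpha^2\|\mathbf g_t\|^2}}.$$

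Let $\mathbf v$ be a unit top eigenvector of $A$. Write $z_t=\mathbf v^\top\mathbf w_t$ and $e_t=\lambda_{\max}(A)-\mathbf w_t^\top A\mathbf w_t\ge0$. Let $\mathbb E_t$ denote expectation given the earlier steps. The law of $\mathbf u_t$ is symmetric, with second moment $(I-\mathbf w_t\mathbf w_t^\top)/(k-1)$. So $\mathbb E_t\mathbf g_t=(I-\mathbf w_t\mathbf w_t^\top)A\mathbf w_t$, and
$$\mathbb E_t\,\mathbf v^\top\mathbf g_t=z_te_t,\qquad \mathbb E_t(\mathbf v^\top\mathbf g_t)^2\le k\sigma^2,\qquad \mathbb E_t\|\mathbf g_t\|^2\le k^2\sigma^2.$$

*Progress.* Let $\Phi(z)=\log(1+kz^2)$ and $\Phi_t=\Phi(z_t)$. We have $|\Phi'|\le\sqrt k$, $\Phi''\ge-2k$ and $z\Phi'(z)=2(1-e^{-\Phi(z)})$. Also, $\Phi(z/\sqrt{1+c})\ge\Phi(z)-c$ for $c\ge0$. Taylor's theorem gives
$$\Phi_{t+1}\ge\Phi_t+2\alpha(1-e^{-\Phi_t})e_t+X_t-Y_t,\tag{3}$$
where
$$X_t=\alpha\Phi'(z_t)(\mathbf v^\top\mathbf g_t-z_te_t),\qquad Y_t=\alpha^2\bigl(k(\mathbf v^\top\mathbf g_t)^2+\|\mathbf g_t\|^2\bigr).$$

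The $X_t$ are martingale differences with $\sum_{t<T}\mathbb EX_t^2\le10^{-4}$. By Doob's inequality, all their partial sums lie in $[-0.1,0.1]$ except with probability $0.01$. By Markov's inequality, $\sum_{t<T}Y_t\le0.1$ except with probability $0.002$.

The variable $kz_0^2$ has mean one and second moment at most $3$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/12$. In that case $\Phi_0>0.4$.

All three events hold with probability at least $1/15$. The second term on the right of (3) is nonnegative, so on these events $\Phi_t\ge0.2$ for all $t\le T$. Since $2(1-e^{-0.2})>1/3$, summing (3) gives $\log(1+k)\ge\Phi_T\ge\frac\alpha3\sum_{t<T}e_t$. Hence $\tau=\frac1T\sum_{t<T}\mathbf w_t\mathbf w_t^\top$ satisfies
$$\lambda_{\max}(A)-\operatorname{Tr}(\tau A)\le\frac{300k\sigma\log(1+k)}{\sqrt T}.$$
Take the least $T$ that makes this at most $\gamma/2$.

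*Repetition.* Make $\lceil15\log(2/\delta)\rceil$ independent runs. At least one succeeds, except with probability $\delta/2$. For each run, querying a uniformly chosen iterate gives an unbiased sample of $\operatorname{Tr}(\tau A)$ with variance at most $\sigma^2$. A median of means with $O(\sigma^2\gamma^{-2}\log(2/\delta))$ samples per run estimates all these values within $\gamma/4$, except with probability $\delta/2$. Return the run with the largest estimate, and let $\hat\lambda$ be that estimate minus $\gamma/4$. ∎

**Lemma A.2 (Matrix estimation).** *Suppose also that $|Z|\le\beta$, and let $0<\gamma\le\sigma$. Then $O\bigl((k^3\sigma^2/\gamma^2+k^2\beta/\gamma)\log(2k/\delta)\bigr)$ independent uniform queries give an estimate $\hat A$ with $\|\hat A-A\|\le\gamma$, with probability $1-\delta$.*

**Proof.** We use the standard estimator that averages $ZK(\mathbf y)$, where $K(\mathbf y)=\frac k2\bigl((k+2)\mathbf y\mathbf y^\top-I\bigr)$. For uniform $\mathbf y$,
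$$\mathbb E\bigl[(\mathbf y^\top A\mathbf y)\,\mathbf y\mathbf y^\top\bigr]=\frac{2A+\operatorname{Tr}(A)I}{k(k+2)}.$$
So $\mathbb E[ZK]=A$. Also, $\|K\|\le k^2$ and $\mathbb EK^2=\frac{k^2(k+3)}4I\preceq k^3I$.

The matrix Bernstein inequality [19] applies to $n$ independent copies of a symmetric $k\times k$ matrix $X$ with $\|X\|\le B$ and $\|\mathbb EX^2\|\le v$. It says that their average is within $\gamma$ of $\mathbb EX$, except with probability $2k\exp\bigl(-n\gamma^2/(2v+4B\gamma/3)\bigr)$. Take $B=k^2\beta$ and $v=k^3\sigma^2$. ∎

We combine the two lemmas through a change of coordinates. For $G\succ0$ and a unit vector $\mathbf y$, put $t=\mathbf y^\top G^{-1}\mathbf y$ and $\mathbf x=G^{-1/2}\mathbf y/\sqrt t$. Then $\mathbf x$ is a unit vector, and for every $A$,
$$t\,\mathbf x^\top A\mathbf x=\mathbf y^\top G^{-1/2}AG^{-1/2}\mathbf y,\qquad t\,\mathbf x^\top G\mathbf x=1.\tag{4}$$

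Set $\nu=\kappa H\in[H,H^2]$ and $\eta=\varepsilon/(16H\nu)$. Fix a state $s$ and values $\hat V(s')\in[0,H]$ on the next layer. For $\ell\in[0,H]$, write
$$Q=Q_s[\hat V],\qquad W_\ell=\sum_{s'}(\hat V(s')-\ell)^2M_{s'}(s),\qquad B_\ell=\nu I+W_\ell.$$

**Lemma A.3 (Threshold test).** *There is a test that makes $\tilde O(\kappa k^2H^3/\varepsilon^2)$ queries at $s$. With probability $1-\delta$, it either returns $\rho\in\mathcal D_k$ with $\operatorname{Tr}(\rho Q)\ge\ell$, or correctly reports that $Q\preceq\ell I+\eta B_\ell$.*

**Proof.** We split the failure probability equally among the calls to Lemmas A.1 and A.2, and argue on the event that all calls succeed. If some matrix $G_j$ below violates $G_j\succeq\nu I$, a call has failed and the test stops.

*Step 1, learning the noise.* Let $j_0=\lceil\log_2(H^2/\nu)\rceil$. For $0\le j\le j_0$, let $\nu_j=2^{j_0-j}\nu$ and $C_j=\nu_jI+W_\ell$. We construct matrices with $C_j\preceq G_j\preceq2C_j$. Since $W_\ell\preceq H^2I\preceq\nu_0I$, we can start with $G_0=2\nu_0I$.

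Given $G_j$, use (4) with $G=G_j$. Query $(s,\mathbf x)$ and return $Z=t(\hat V(s')-\ell)^2$. This is an oracle for $G_j^{-1/2}W_\ell G_j^{-1/2}$. We have $t\le1/\nu$, so $0\le Z\le H^2/\nu$. We also have $\mathbb EZ\le1$, so $\mathbb EZ^2\le H^2/\nu$.

Lemma A.2 with $\gamma=1/8$ uses $\tilde O(k^3H^2/\nu)$ queries. In the original coordinates, it gives $\hat W$ with $-G_j/8\preceq\hat W-W_\ell\preceq G_j/8$. Set $G_{j+1}=\nu_{j+1}I+\hat W+G_j/8$. Since $G_j\preceq2C_j\preceq4C_{j+1}$,
$$C_{j+1}\preceq G_{j+1}\preceq C_{j+1}+G_j/4\preceq2C_{j+1}.$$
The final matrix $G=G_{j_0}$ satisfies $B_\ell\preceq G\preceq2B_\ell$.

*Step 2, searching.* Use (4) with this $G$, and return $Z=t(R+\hat V(s')-\ell)$, where $R$ is the observed reward. This is an oracle for $A=G^{-1/2}(Q-\ell I)G^{-1/2}$. Since $R^2\le1\le\nu$,
$$\mathbb EZ^2\le2t^2(1+\mathbf x^\top W_\ell\mathbf x)\le2t^2\,\mathbf x^\top G\mathbf x=2t\le2/\nu.$$
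Apply Lemma A.1 with $\sigma^2=2/\nu$ and $\gamma=\eta/2$.

If $\hat\lambda\ge0$, return $G^{-1/2}\tau G^{-1/2}$ divided by its trace. This matrix $\rho$ has $\operatorname{Tr}\bigl(\rho(Q-\ell I)\bigr)\ge0$. If $\hat\lambda<0$, then $A\preceq\frac\eta2I$, so $Q-\ell I\preceq\frac\eta2G\preceq\eta B_\ell$.

*Step 3, counting queries.* Step 2 costs $\tilde O(k^2/(\nu\eta^2))=\tilde O(\kappa k^2H^3/\varepsilon^2)$. If $\kappa=H$, then $j_0=0$ and Step 1 makes no queries. Otherwise $\kappa^2\ge k\varepsilon^2/H^2$. Step 1 then costs $\tilde O(k^3H/\kappa)$, and $k^3H/\kappa\le\kappa k^2H^3/\varepsilon^2$. ∎

**Proof of Theorem 4.1(a).** *The learner.* Set $\hat V=0$ at the terminal state, and process the layers backward. At each state $s$, do the following.

1. Start with $\ell_-=0$, $\ell_+=H$ and $\hat\rho_s=I/k$.
2. While $\ell_+-\ell_->\eta\nu$, run the threshold test at the midpoint $\ell$. If it returns $\rho$, set $\ell_-=\ell$ and $\hat\rho_s=\rho$. Otherwise set $\ell_+=\ell$.
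3. Set $\hat V(s)=\ell_-$.

There are $O(S\log(16H^2/\varepsilon))$ tests. Splitting $\delta$ equally among them gives the stated number of queries. Each query comes with polynomially many arithmetic operations. Assume from now on that all tests are correct.

*One state.* We claim that $0\le\hat V\le V^{\hat\rho}$. Suppose this holds on the next layer. Then $0\preceq Q\preceq HI$. So the relations
$$\operatorname{Tr}(\hat\rho_sQ)\ge\ell_-,\qquad Q\preceq\ell_+I+\eta B_{\ell_+}$$
hold at the start, and each test preserves them. The first gives $\hat V(s)\le\operatorname{Tr}(\hat\rho_sQ_s[V^{\hat\rho}])=V^{\hat\rho}(s)$, which proves the claim.

At the end, $\ell_+-\ell_-\le\eta\nu\le1$. So $B_{\ell_+}\preceq(\nu+2)I+2W_{\ell_-}\preceq3B_{\ell_-}$. Also, $\ell_+I\preceq\ell_-I+\eta B_{\ell_-}$. The second relation now gives
$$Q_s[\hat V]\preceq\hat V(s)I+4\eta B_{\hat V(s)}.\tag{5}$$

*Summing the errors.* Hold $\hat V$ fixed, and follow an optimal policy. Let $s_h$ and $R_h$ be its states and rewards. Write $\xi_h=\hat V(s_{h+1})-\hat V(s_h)$ and $\Sigma=H\nu+\mathbb E\sum_h\xi_h^2$. By (5) and $R_h\ge0$,
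$$\mathbb E[\xi_h\mid s_h]\le\mathbb E[R_h+\xi_h\mid s_h]\le4\eta\bigl(\nu+\mathbb E[\xi_h^2\mid s_h]\bigr).\tag{6}$$
Summing the second inequality gives $J^\star-\mu(\hat V)\le4\eta\Sigma$.

To bound $\Sigma$, put $U_h=H-\hat V(s_h)\in[0,H]$. Then $\xi_h^2=U_{h+1}^2-U_h^2+2U_h\xi_h$. Sum over $h$ and use (6). Since $8H\eta\le1/2$ and $H\le\nu$,
$$\Sigma\le H\nu+H^2+8H\eta\Sigma\le2H\nu+\Sigma/2.$$
So $\Sigma\le4H\nu$ and $4\eta\Sigma\le\varepsilon$. Hence $J^\star-\varepsilon\le\mu(\hat V)\le J(\hat\rho)\le J^\star$. ∎

**Proof of the upper bound in Theorem 4.2.** Query independent uniform vectors at every state. Then process the layers backward. At $s\in\mathcal S_h$, apply Lemma A.2 to $Z=R+\hat V(s')$, with $\sigma=\beta=H$ and $\gamma=\varepsilon/(2H)$. This is valid because the values on the next layer are independent of the samples at $s$. It takes $\tilde O(k^3H^4/\varepsilon^2)$ queries per state.

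Call the estimate $\hat Q_s$. Let $\hat\rho_s$ play a top eigenvector of $\hat Q_s$. Let $\hat V(s)$ be $\lambda_{\max}(\hat Q_s)$ clipped to $[0,H-h+1]$. This interval contains the spectrum of $Q_s[\hat V]$. So, when all estimates are accurate,
$$\lambda_{\max}(Q_s[\hat V])\le\hat V(s)+\gamma,\qquad \operatorname{Tr}(\hat\rho_sQ_s[\hat V])\ge\hat V(s)-\gamma.$$
Two applications of (1) give $J^\star-J(\hat\rho)\le2H\gamma=\varepsilon$. ∎

### A.3 Lower bounds for Section 4

Both bounds use one construction. Set
$$L=\lfloor H/2\rfloor,\qquad m=\Bigl\lfloor\frac{S-2H}{L}\Bigr\rfloor,\qquad r=\frac1{4L},\qquad \theta=\frac{160\varepsilon}{H}\le\frac12.$$
Each of the first $L$ layers has $m$ *test states*. Their total number is $S'=mL\ge S/6$. The initial state is a uniform test state of layer $1$.

Each of the layers $2,\dots,H$ also has a *winning* state and a *losing* state. Winning states lead to winning states, and losing states to losing states, until the episode ends. The reward is $1$ at winning states after layer $L$, and $0$ elsewhere.

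A test state $s$ has three outcomes, with matrices
$$\text{win: }\tfrac12E_s+r\theta D_s,\qquad\text{lose: }\tfrac12E_s-r\theta D_s,\qquad\text{continue: }I-E_s.$$
Continuing leads to a uniform test state of the next layer. In layer $L$, it leads instead to a fair choice between winning and losing. We may tell the learner which of the three outcomes occurred, since this only helps it.

The matrices are drawn independently at each test state, from one of two families.

- **Family A.** Draw $\mathbf v_s$ uniformly from $\{\pm k^{-1/2}\}^k$. Set $E_s=2rI$ and $D_s=\mathbf v_s\mathbf v_s^\top-I/k$.
- **Family B.** Let $d=\lfloor k/2\rfloor$. Draw a uniform orthogonal projector $\Pi_s$ of rank $k-d$, and a uniform unit vector $\mathbf v_s$ in its kernel. Set $E_s=2rI+(1-2r)\Pi_s$ and $D_s=\mathbf v_s\mathbf v_s^\top$.

In both families, $2rI\preceq E_s\preceq I$ and $\|D_s\|\le1$. So the transitions are valid. With sums taken over test states,
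$$J(\rho)=(H-L)\Bigl(\frac12+r\theta\sum_sd^\rho(s)\operatorname{Tr}(\rho_sD_s)\Bigr).$$

For a test state in layer $h$, let $\omega_s=(1-2r)^{h-1}/m\in[\frac1{2m},\frac1m]$. The policy that plays $\mathbf v_s$ at each test state visits $s$ with probability $\omega_s$. In Family A, every policy does. In Family B, we have $d^\rho(s)\le\omega_s$ and $D_s\succeq0$. Write $f_s=\mathbf v_s^\top\hat\rho_s\mathbf v_s\in[0,1]$. In both families,
$$J^\star-J(\hat\rho)\ge(H-L)r\theta\sum_s\omega_s(1-f_s)\ge\frac{10\varepsilon}{S'}\sum_s(1-f_s).$$
So success forces the average of the $f_s$ to be at least $0.9$. A learner with success probability $9/10$ therefore satisfies
$$\frac1{S'}\sum_s\mathbb Ef_s\ge0.81.\tag{7}$$

In Family A, each $D_s$ has zero diagonal. The margin is $(H-L)r\theta(1-1/k)\sum_s\omega_s$. It does not depend on the hidden vectors, and it lies in $[5\varepsilon,40\varepsilon]$. This verifies the claims made after Theorem 4.1.

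Let $N$ be the budget, and let $N_s$ be the number of queries at $s$. Fix a test state $s$. Let $P$ be the joint law of the hidden data, the learner's transcript and its output. Define $P_0$ in the same way, except that queries at $s$ are answered with $D_s$ replaced by zero. We bound the relative entropy of each answer by its $\chi^2$ divergence.

**Proof of Theorem 4.1(b).** Use Family A, and let $n=\lfloor k^2/(256r\theta^2)\rfloor$. In both laws, halt the learner if it is about to make query $n+1$ at $s$. Let $\tilde f_s=0$ if it is halted, and $\tilde f_s=f_s$ otherwise.

Under $P_0$, the vector $\mathbf v_s$ is independent of the transcript and the output. So $\mathbb E_0\tilde f_s\le1/k\le1/2$.

Under $P$, winning and losing each have probability at least $r/2$. So a query $\mathbf x$ at $s$ contributes at most $4r\theta^2(\mathbf x^\top D_s\mathbf x)^2$ to $\mathrm{KL}(P_0\|P)$. For fixed $\mathbf x$, averaging over $\mathbf v_s$ gives
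$$\mathbb E(\mathbf x^\top D_s\mathbf x)^2=\frac2{k^2}\sum_{i\ne j}x_i^2x_j^2\le\frac2{k^2}.$$
The chain rule and independence under $P_0$ give $\mathrm{KL}(P_0\|P)\le8nr\theta^2/k^2\le1/32$. By Pinsker's inequality, $\mathrm{TV}(P_0,P)\le1/8$.

Hence the original learner satisfies $\mathbb Ef_s\le5/8+\Pr(N_s>n)$. At most $N/(n+1)$ states have $N_s>n$. Averaging over $s$ and using (7), we get
$$N\ge0.18\,S'(n+1)=\Omega\Bigl(\frac{Sk^2}{r\theta^2}\Bigr)=\Omega\Bigl(\frac{Sk^2H^3}{\varepsilon^2}\Bigr).\qquad∎$$

**Proof of the lower bound in Theorem 4.2.** Use Family B. The queries are now independent of the hidden data under $P$ as well. Since $E_s\succeq\Pi_s$, a query $\mathbf x$ at $s$ contributes at most
$$4r^2\theta^2\,\mathbb E\frac{(\mathbf v_s^\top\mathbf x)^4}{\mathbf x^\top\Pi_s\mathbf x}$$
to $\mathrm{KL}(P\|P_0)$. Given $\Pi_s$, the numerator has mean at most $3/d^2$. The denominator has law $\mathrm{Beta}\bigl(\frac{k-d}2,\frac d2\bigr)$. Its reciprocal has mean $(k-2)/(k-d-2)$, which is at most $4$ for $k\ge6$. Therefore
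$$\mathrm{KL}(P\|P_0)\le48r^2\theta^2\,\mathbb EN_s/d^2.$$

Under $P_0$, given $\Pi_s$ and the output, $\mathbf v_s$ is uniform on the unit sphere of a $d$-dimensional space. For a fixed unit vector $\mathbf u$, the moments of $d(\mathbf u^\top\mathbf v_s)^2$ are at most those of a squared standard Gaussian. So $\mathbb E_0e^{d(\mathbf u^\top\mathbf v_s)^2/4}\le\sqrt2$. Jensen's inequality over the eigenvectors of $\hat\rho_s$ then gives $\mathbb E_0e^{df_s/4}\le\sqrt2$.

The Donsker–Varadhan inequality states that $\mathbb E_Pg\le\mathrm{KL}(P\|P_0)+\log\mathbb E_0e^g$ for bounded $g$. Take $g=df_s/4$. Since $d\ge3$,
$$\mathbb Ef_s\le\frac{2\log2}{d}+\frac{192r^2\theta^2\,\mathbb EN_s}{d^3}\le\frac12+\frac{192r^2\theta^2\,\mathbb EN_s}{d^3}.$$
Averaging over $s$ and using (7), we get
$$N\ge\frac{0.31\,S'd^3}{192r^2\theta^2}=\Omega\Bigl(\frac{Sk^3H^4}{\varepsilon^2}\Bigr).\qquad∎$$

## B Explicit examples

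Take $k=H=2$. The initial state $s_0$ leads to a state $s_+$ or a state $s_-$, with matrices
$$M_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}.$$
Let $O_{s_+}=I$ and $O_{s_-}=0$.

**Example B.1 (A coupled reward that is worth nothing).** Let $O_{s_0}=M_-$. The action-value matrix at $s_0$ is $M_-+M_+=I$. Every policy earns $1$, although the first reward is non-diagonal. Whatever a blend gains in the first step, it loses in the second.

**Example B.2 (A margin from steering alone).** Let $O_{s_0}=0$, so that all rewards are diagonal. Every classical policy earns $1/2$. Playing $(1,1)/\sqrt2$ at $s_0$ earns $1$, with uniform action probabilities. For the uniform classical policy, the gain in Theorem 3.1(a) is therefore $1/2$. The gain in Theorem 3.1(b) is zero, because the potential $\phi=0$ makes every $Q_s[\phi]$ diagonal.
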